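# Undecidability of Decision-Theoretic Troubleshooting with Repeatable Actions

Claude

*Autonomous unpublished manuscript*

We study troubleshooting without observations when a failed repair action may be tried again, each attempt on the right fault succeeding independently with probability 1/2. In the basic model a greedy rule is optimal. We show that three extensions, known to be NP hard without repetition, each make the exact problem undecidable: costs given by distances in a graph, unit-cost actions addressing at most three faults, and dependent faults. In each case one fixed finite system suffices, with only a rational prior and a cost bound as input. For a suitable prior, optimal repair sequences exist but none is computable. The minimal expected cost can still be approximated to any precision.

---

"Help desk."

"The printer won't pick up paper."

"Pull the tray out and push it back in."

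"I've done that."

"Do it again. It only catches about half the time."

"And if it doesn't catch?"

"Wipe the roller, restart the printer, and go back to the tray."

"Is that the best order?"

"I'll have to get back to you on that."

## 1. INTRODUCTION

Repairs such as the one in this invented conversation are worth repeating. The complexity theory of troubleshooting has mostly excluded them. Vomlelová [1] proved NP hardness for several extensions of the basic model of Kalagnanam and Henrion [2], assuming that results persist and no step is repeated. She noted that this assumption may be relaxed, as in the work of Breese and Heckerman [3]. We ask whether an exact algorithm of any running time survives the relaxation.

### 1.1. Basic Problem Definition

A device has exactly one of finitely many faults. Fault $f$ has prior probability $p_f$ and does not change until it is repaired. If $f$ is present, an attempt at action $A$ repairs the device with probability $q(A,f)$, independently of all other attempts. We say that $A$ *addresses* $f$ if $q(A,f)>0$. All data are rational, costs are positive, and every fault of positive probability is addressed by some action.

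There are no observations, so a strategy is an infinite sequence $\mathbf s=A_1A_2\ldots$ of actions, followed until one succeeds. If $c_\tau$ is the cost of its $\tau$th action, the expected cost of repair is

$$
\mathrm{ECR}(\mathbf s)=\sum_{\tau\ge0}c_{\tau+1}S_\tau,\qquad
S_\tau=\sum_f p_f\prod_{j=1}^{\tau}\bigl(1-q(A_j,f)\bigr).
$$

We write $\mathrm{ECR}^*$ for the infimum over all sequences.

In the basic model, costs are fixed and faults correspond one-to-one to actions. This is the classical search for an object hidden in one of several boxes. By Blackwell's rule, it is optimal always to take an action with the largest ratio of current success probability to cost. When all actions have the same chance of repairing their own fault, an ultimately periodic optimal sequence exists [4].

### 1.2. Extended Problems

We consider the three extensions in Ref. 1 that involve no observations.

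(1) *Dependent costs.* The cost of an action depends on the preceding action, or on a given starting point if there is none.

(2) *Dependent actions.* An action may address several faults, and several actions may address the same fault.

(3) *Dependent faults.* Each action addresses one fault, but several faults may be present, with a joint distribution given by a Bayesian network. As in the reduction of Ref. 1, the first successful action ends the session. The formula for ECR applies with $f$ ranging over configurations of faults.

In all our constructions, every $q(A,f)$ is $0$ or $1/2$.

### 1.3. Complexity of Algorithms

Without repetition, these problems are finite. They are NP hard [1], and several variants are hard to approximate [5].

With repetition, Trummel and Weisinger [6] proved NP hardness for a searcher who must follow a path in a graph. Lössner and Wegener [7] studied search with a charge for each look and a further charge for switching boxes. They characterized when an ultimately periodic optimal strategy exists and showed how to find it by a finite comparison.

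Undecidability is known for partially observable, and even unobservable, Markov decision processes [8]. Those reductions use actions that move the hidden state. If the hidden state stays fixed, reachability values can be approximated [9,10]. A recent preprint proves undecidability of an exact threshold for robust decision processes with fixed unknown parameters [11]. There the strategy observes a changing state and is judged against the worst parameter. To our knowledge, no undecidability result was known for a stationary fault without observations.

We first record what can be computed. A set of infinite sequences is *effectively closed* if it consists of the sequences that have no prefix in some recursively enumerable (r.e.) list.

PROPOSITION 1. *Every model has an optimal sequence, and its optimal sequences form an effectively closed set. Given a model and a rational $\varepsilon>0$, one can compute an ultimately periodic sequence, together with its ECR, that is within $\varepsilon$ of optimal.*

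*Proof.* ECR is the supremum of its partial sums, each of which depends on finitely many actions. It is therefore lower semicontinuous on the compact space of sequences and attains its minimum.

Let there be $m$ actions, let $q_{\min}$ be the least positive success probability, and put $B=mc_{\max}/q_{\min}$. Cycling through all actions from step $\tau$ onward adds at most $BS_\tau$ to the cost. Hence $\mathrm{ECR}^*\le B$, and an optimal sequence has $S_\tau\le B/(\tau c_{\min})$.

Choose $\tau\ge B^2/(\varepsilon c_{\min})$. Some prefix of length $\tau$, followed by the cycle, is then within $\varepsilon$ of optimal. The finitely many such sequences can be evaluated by summing geometric series.

Finally, a sequence is nonoptimal exactly when one of its partial sums exceeds $\mathrm{ECR}^*$. This condition is r.e., because $\mathrm{ECR}^*$ can be approximated. ■

We show that optimal sequences can be as complicated as this proposition permits. Number all programs, and let $P_e$ be the set of infinite binary sequences $b$ such that program $e$ halts on no finite prefix of $b$. These are exactly the effectively closed sets of binary sequences. We use two standard facts [12]:

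- Deciding whether $P_e$ is nonempty is co-r.e.-complete, that is, equivalent to the nonhalting problem.
- Some nonempty $P_e$ has no computable member.

> A *structure* is a model without its prior. It is *universal* if an algorithm computes from $e$ a rational prior and a rational number $K_e$ with the following properties.
>
> (U1) $\mathrm{ECR}^*\ge K_e$, with equality if and only if $P_e$ is nonempty.
>
> (U2) If $P_e$ is nonempty, a member of $P_e$ can be computed from any optimal sequence, and an optimal sequence from any member of $P_e$.

PROPOSITION 2. *For a universal structure, deciding from a rational prior and a rational $K$ whether some sequence has $\mathrm{ECR}\le K$ is co-r.e.-complete. For some rational prior, no optimal sequence is computable.*

*Proof.* The condition $\mathrm{ECR}^*>K$ is r.e. by Proposition 1. The rest follows from (U1), (U2), and the two facts above. ■

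Theorems 1–3 give a universal structure for each of the three extensions. Section 2 contains the part of the construction that they share.

Several ingredients are borrowed. The encoding of registers by prime powers is Minsky's [13]. Testing equations by sums of squares is familiar from undecidability proofs for probabilistic automata [14]. Adding a telescoping term to costs is the device of potential-based reward shaping [15]. The gadgets in Sections 3 and 4 adapt the usual ones for Hamiltonian circuits and exact covers [16], and exact covers already underlie the NP hardness of dependent actions [1].

## 2. COMPUTING WITH FAILED REPAIRS

A failed attempt halves the weight of each fault that it addresses, so ratios of weights can store integers. There are two difficulties. Nothing obliges the repairman to follow a program, and all faults contribute to his cost with the same sign. We first construct a signed score that rewards correct computation. We then realize this score by faults called *workers*, and add faults called *guards* that restrict the order of actions.

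### 2.1. A Program with Two Counters

We use register machines [13] with four kinds of instruction: increment a register; test a register for zero and decrement it if it is positive; choose between two next instructions; halt.

Fix a machine $U$ that receives $e$ in its first register, with the others zero. In stage $m=1,2,\ldots$, it chooses a bit $b_m$ and simulates program $e$ for $m$ steps on each prefix of $b_1\ldots b_m$. It halts if any of these simulations halts. The infinite runs of $U$ correspond, through their choices, to the members of $P_e$.

Give each register $R$ its own prime $\pi_R$, and let $\pi_0$ be a larger prime. Register contents are represented by any integer $z$ in which the exponent of each $\pi_R$ is the content of $R$.

We build a finite directed graph whose vertices are called *states* and whose arcs are called *moves*. Moves act on two integer counters $x_1,x_2$, which may become negative. Each state $q$ has a *side* $h(q)\in\{1,2\}$.

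A *pass* of side $h$ is a directed cycle of states $q_0,\ldots,q_{p-1}$ of that side, with $p\ge2$ and positive integer *gains* $g_0,\ldots,g_{p-1}$. The move along the cycle from $q_r$ subtracts $1$ from $x_h$ and adds $g_r$ to the other counter. Except in a halting pass, each $q_r$ also has a move to its own *check state*, of side $h$. From a check state, moves lead to the state $q_0$ of the appropriate next pass of the other side. Moves into and out of check states leave the counters unchanged.

Every instruction gets one pass of each side, and a test gets decrement passes as well. Suppose a pass is entered with $x_h=z$ and the other counter zero. When $x_h$ reaches zero, the current state is $q_{z\bmod p}$ and the other counter has the following value.

| Pass | Length $p$ | Gains | Resulting value |
|---|---|---|---|
| increment $R$ | $2$ | $\pi_R,\pi_R$ | $\pi_Rz$ |
| test $R$ | $\pi_R$ | $1,\ldots,1$ | $z$ |
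| decrement $R$ | $\pi_R$ | $1,\ldots,1,\pi_0-\pi_R+1$ | $\pi_0z/\pi_R$, if $\pi_R\mid z$ |
| choose or halt | $2$ | $1,1$ | $z$ |

In a test pass, the check state of $q_0$ leads to the decrement pass. The other check states lead to the instruction for the zero case. Each check state of a choice pass has two outgoing moves.

We start in an additional check state of side 1, which leads to the first instruction. Initially $x_1=0$ and $x_2$ is the $e$th power of the first register's prime. The graph does not depend on $e$. No move is a self-loop, and no move decreases $x_1+x_2$.

Call a walk from the starting state *sound* if $x_{h(q)}=0$ at each visit to a check state $q$. Call it *complete* if it is sound and visits check states infinitely often.

LEMMA 1. *Complete walks correspond to members of $P_e$, computably in both directions. If a sound walk visits a check state at time $t$ with $x_1+x_2=z$, then its next visit to a check state, if any, is at time $t+z+2$.*

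*Proof.* After a check, the walk takes one move to enter a pass. The counter being emptied then decreases from $z$ by one per move. A sound walk can leave only after exactly $z$ such moves, and leaving takes one more. By the table, each pass that is left in this way performs its instruction correctly. A halting pass cannot be left. Thus complete walks are exactly the simulations of infinite runs of $U$. ■

### 2.2. The Score

Number the moves $1,\ldots,k$. We now consider arbitrary sequences of moves, whether or not they are walks.

LEMMA 2. *There are positive integers $d$ and $n_{a,i}$ $(1\le a\le k,\ 1\le i\le d)$, independent of $e$, with*

$$
\mu_{a,i}:=2^{-n_{a,i}}\le\frac1{16k(k+1)},
$$

*and rationals $\beta_1,\ldots,\beta_d$ computable from $e$, with the following property. For a sequence $\mathbf a=a_1a_2\ldots$ of moves, put*

$$
u_i(t)=\prod_{j=1}^t\mu_{a_j,i},\qquad
\mathrm{Score}(\mathbf a)=\sum_{t\ge0}\sum_{i=1}^d\beta_iu_i(t).
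$$

*Then $\mathrm{Score}(\mathbf a)\le1$, with equality if and only if $\mathbf a$ is a complete walk.*

*Proof.* Introduce an integer $y_q$ for every state, initially $1$ for the starting state and $0$ for the others. A move from $q$ to $q'$ subtracts $1$ from $y_q$ and adds $1$ to $y_{q'}$. Along a walk, $y$ is the indicator of the current state. Put

$$
\iota_q=1-(2^{y_q}-2)^2 .
$$

Then $\iota_q\le1$ always, and $\iota_q=y_q$ when $y_q\in\{0,1\}$.

Let $C$ be the set of check states, $N=|C|$, and $\gamma=2^{-\kappa}$ for a positive integer $\kappa$ to be chosen. Define

$$
\Psi=\sum_q(2^{y_q}-1)^2(2^{y_q}-2)^2+\sum_{q\in C}\iota_q^2\,(2^{x_{h(q)}}-1)^2,
$$

$$
\Phi=\bigl(1-\gamma^{x_1+x_2+2}\bigr)\sum_{q\in C}\iota_q-12N\Psi .
$$

Write $\Phi(t)$ for the value after $t$ moves. The score will be $\sum_{t\ge0}\gamma^t\Phi(t)$.

*Form of the score.* Expand $\Phi$ as a rational combination of monomials

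$$
2^{\Lambda(x,y)}\gamma^{\theta(x_1+x_2)},
$$

where $\Lambda$ is an integer linear form and $\theta\in\{0,1\}$. The pairs $(\Lambda,\theta)$ that occur depend on neither $\kappa$ nor $e$. A move changes $x$ and $y$ by fixed increments, denoted by $\Delta$. It therefore multiplies the product of $\gamma^t$ and such a monomial by $2^{-n}$, where

$$
n=\kappa+\theta\kappa\,\Delta(x_1+x_2)-\Delta\Lambda\ \ge\ \kappa-\Delta\Lambda .
$$

Fix $\kappa$ so large that all these multipliers satisfy the required bound. Let $\beta_i$ be the coefficient of the $i$th monomial times its initial value. The score then has the stated form and converges absolutely.

*Value of the score.* Along a sound walk, $\Psi=0$, and $\Phi=0$ outside check states. A check at time $t$ with $x_1+x_2=z$ contributes

$$
\gamma^t-\gamma^{t+z+2}.
$$

By Lemma 1, the subtracted term is cancelled by the next check. The first check is at time zero. Hence a complete walk scores exactly $1$. A sound walk with finitely many checks, finite or infinite, has total less than $1$.

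Otherwise, let $t^*$ be the first time at which $a_1\ldots a_{t^*}$ is not a sound walk. There are two cases.

- The last move does not start at the current state. Its source then has $y_q=-1$.
- The last move enters a check state $q$ with $x_{h(q)}\ne0$.

In both cases $\Psi(t^*)\ge1/4$. Since $x_1+x_2\ge1$ at all times, we always have $\Phi\le N-12N\Psi$. Therefore

$$
\sum_{t\ge t^*}\gamma^t\Phi(t)\le\gamma^{t^*}\Bigl(-2N+\frac{N\gamma}{1-\gamma}\Bigr)<0 .
$$

The terms before $t^*$ sum to less than $1$, and so does the whole series. ■

The cancelled term acts as a deposit. The squares punish a check made at the wrong time, and the lost deposit punishes a check that is never made.

### 2.3. Workers

For the rest of this section, actions cost $1$ and succeed with probability $1/2$ on the faults they address. We use unnormalized prior weights $w_f$. Let $\nu_f(\tau)$ count the attempts on $f$ among the first $\tau$ actions. The cost of a set $X$ of faults is

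$$
J_X(\mathbf s)=\sum_{\tau\ge0}\sum_{f\in X}w_f2^{-\nu_f(\tau)} .
$$

ECR is the cost of all faults divided by their total weight.

Introduce a worker $(i,b)$ for every $1\le i\le d$ and every move $b$. Put

$$
E=k\sum_{a,i}n_{a,i},\qquad L=48kE .
$$

We fix a timetable with slots $1,\ldots,L$. For each move $a$ and worker $(i,b)$, *book* $n_{a,i}$ slots for this move and worker. Take them among the first $E$ slots if $a\ne b$, and among the last $E$ slots if $a=b$. There are $E$ bookings in all, so we can arrange that no slot is booked twice.

Each later construction supplies positive integers $D,\ell,\tau_1,\ldots,\tau_L$ satisfying

$$
D(j-1)<\tau_j\le Dj,\qquad DL\le\ell\le(k+1)DL. \tag{1}
$$

A *block* is a word of $\ell$ actions. It *carries out move $a$* if its attempts on workers are exactly the following: whenever slot $j$ is booked for $a$ and worker $f$, the $\tau_j$th action addresses $f$.

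LEMMA 3. *From $e$ one can compute rational weights in $(0,2)$ for the workers and a rational $\lambda>0$ such that the following holds. On any concatenation of blocks carrying out $\mathbf a=a_1a_2\ldots$, the workers cost*

$$
DL\bigl(d-\lambda\,\mathrm{Score}(\mathbf a)\bigr).
$$

*Proof.* Suppose worker $(i,b)$ has weight $1$ at the start of a block carrying out $a$. Let $DL\cdot M_i(a,b)$ be its cost during that block, that is, the sum of the terms $\tau=0,\ldots,\ell-1$. Its weight is $1$ before its first attempt and $\mu_{a,i}$ after its last. By (1),

$$
0\le M_i(a,b)\le E/L+(k+1)\mu_{a,i}\qquad(a\ne b),
$$

$$
1-E/L\le M_i(a,a)\le1+(k+1)\mu_{a,i}.
$$

Every entry of the $k\times k$ matrix $M_i-I$ thus has absolute value at most $1/(8k)$. In the maximum norm, $\|M_i-I\|\le1/8$, so $M_i$ is invertible and $\|M_i^{-1}\|\le8/7$.

Put $\lambda=1/\bigl(16(1+\max_i|\beta_i|)\bigr)$ and define the weights by

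$$
\sum_bM_i(a,b)\,w_{i,b}=1-\mu_{a,i}-\lambda\beta_i\qquad(1\le a\le k).
$$

The right side differs from $1$ by at most $1/8$, as does each row sum of $M_i$. Hence $|w_{i,b}-1|\le\frac87\cdot\frac14=\frac27$.

After $t$ blocks, worker $(i,b)$ has weight $w_{i,b}u_i(t)$. The total cost is therefore

$$
DL\sum_{t\ge0}\sum_iu_i(t)\bigl(1-\mu_{a_{t+1},i}-\lambda\beta_i\bigr).
$$

Since $u_i(t)(1-\mu_{a_{t+1},i})=u_i(t)-u_i(t+1)$, these terms telescope to $1$ for each $i$. The remaining terms give $-\lambda\,\mathrm{Score}(\mathbf a)$. ■

### 2.4. Guards

Each construction will specify a set of *admissible* sequences and a set of *legal* blocks. Every legal block carries out one move, and every move is carried out by some legal block. Concatenations of legal blocks are called *legal sequences* and are admissible.

A set $G$ of guards with fixed positive rational weights *enforces* the legal blocks if there are rationals $J_0$ and $\delta>0$ such that:

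(G1) $J_G(\mathbf s)=J_0$ for every legal sequence.

(G2) $J_G(\mathbf s)\ge J_0+\delta2^{-t}$ for every admissible sequence that begins with $t$ legal blocks followed by an illegal block.

LEMMA 4. *Suppose the guards enforce the legal blocks. Then a prior and a number $K_e$ can be computed from $e$ so that (U1) and (U2) hold for optimization over admissible sequences. If $P_e$ is nonempty, the optimal admissible sequences are exactly the legal sequences that carry out complete walks.*

*Proof.* Multiply the worker weights of Lemma 3 by $\eta=\delta/(8\ell dk)$. Give all faults other than workers and guards weight zero. Divide by the total weight $Z$ to obtain the prior.

Suppose an admissible sequence has $t$ legal blocks followed by an illegal one. Replace everything after those $t$ blocks by legal blocks. The guards' cost falls by at least $\delta2^{-t}$. Every legal block at least halves every worker, so the workers' cost in the new tail is at most

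$$
\eta\cdot2dk\cdot2\ell\,2^{-t}=\tfrac12\delta2^{-t}.
$$

The replacement is thus a strict improvement, and only legal sequences need be considered. For a legal sequence carrying out $\mathbf a$,

$$
\mathrm{ECR}=\frac{J_0+\eta DL\bigl(d-\lambda\,\mathrm{Score}(\mathbf a)\bigr)}{Z}.
$$

The score is continuous on the compact space of move sequences and attains its maximum. Set $K_e=(J_0+\eta DL(d-\lambda))/Z$ and apply Lemmas 1 and 2. ■

## 3. DEPENDENT COSTS

Suppose a loose contact is hidden at one of several sites in a building. The repairman pays for the distance he walks. He may inspect any site he reaches, but overlooks the contact half the time. This is the traveling repairman model of Ref. 1 with imperfect, repeatable actions.

THEOREM 1. *There is a finite connected undirected graph with a starting vertex for which the following structure is universal. Each vertex has one fault and one action. The action addresses only that fault and succeeds with probability $1/2$. The cost of the action at $v$ after the action at $u$ is the least number of edges in a nonempty walk from $u$ to $v$.*

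These costs are symmetric and satisfy the triangle inequality. An immediate repetition costs $2$, because the repairman must leave and return. The priors we construct vanish at some vertices.

*Proof.* The graph is bipartite, with guards on one side and *connectors* on the other. A connector is either a worker or a *private* vertex of degree two and prior probability zero.

The guards are the starting vertex $\omega$ and $2L$ *layers* of $3k$ guards each. The guards of layer $r$ form a ring in the cyclic order

$$
\mathrm{out}_{r,1},\ \mathrm{in}_{r,1},\ \mathrm{mid}_{r,1},\ \ldots,\ \mathrm{out}_{r,k},\ \mathrm{in}_{r,k},\ \mathrm{mid}_{r,k}.
$$

Consecutive guards on a ring are joined through a private connector.

For $0\le r\le2L$ and every move $a$, join $\mathrm{out}_{r,a}$ to $\mathrm{in}_{r+1,a}$ through a connector called *link* $(r,a)$. Here $\mathrm{out}_{0,a}=\mathrm{in}_{2L+1,a}=\omega$. If $r=2j-1$ and slot $j$ is booked for $a$ and worker $f$, this link is the vertex $f$. Otherwise it is private. Distinct slots touch disjoint pairs of layers, so a worker has at most one neighbor in each layer.

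Regard $\omega$ as layer $2L+1$. Admissible sequences are walks from $\omega$; all their steps cost $1$. Put $\ell=12kL+2$, twice the number of guards. A block is legal if it is a walk from $\omega$ that visits every guard exactly once, in nondecreasing order of layers. In particular, it ends at $\omega$.

*Legal blocks carry out moves.* A legal block enters layer 1 at some $\mathrm{in}_{1,a}$. Suppose it enters layer $r\le 2L$ at $\mathrm{in}_{r,a}$. Two distinct guards of this layer have a common neighbor only if they are consecutive on the ring. The block must therefore go around the ring in one of the two directions, ending at $\mathrm{mid}_{r,a}$ or $\mathrm{out}_{r,a}$.

No link leaves $\mathrm{mid}_{r,a}$, so it ends at $\mathrm{out}_{r,a}$. It must then use link $(r,a)$, whose only neighbor in the next layer is $\mathrm{in}_{r+1,a}$.

Thus there is exactly one legal block for each $a$. It visits link $(r,a)$ at step $6kr+1$. It carries out move $a$, with

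$$
D=12k,\qquad \tau_j=6k(2j-1)+1,
$$

and these values satisfy (1).

*The guards enforce the legal blocks.* Put $M=2L+1$ and give each guard of layer $r$ the weight $1+(M+1-r)/M$. These weights lie in $[1+1/M,2]$ and decrease by $1/M$ from layer to layer.

The $\nu$th visit to a guard $g$ lowers its weight by $w_g2^{-\nu}$. A walk visits guards only at even steps. After $\tau$ steps, the total reduction is consequently at most the sum of the $\lfloor\tau/2\rfloor$ largest numbers $w_g2^{-\nu}$, over all guards $g$ and all $\nu\ge1$.

Because the weights lie in $(1,2]$, these numbers are ordered first by $\nu$ and then by layer. Legal sequences attain the bound for every $\tau$. They therefore have a common guard cost $J_0$, which is twice the guard cost of the first block and hence rational. This proves (G1).

Now let block $t+1$ be the first illegal one. Consider its first guard visit that is not to an unvisited guard of the lowest unfinished layer. Let $w$ be the weight assigned to that layer. A correct visit would lower the total by $w2^{-t-1}$. A first visit to a later layer, or a second visit to any guard, lowers it by at most $(w-1/M)2^{-t-1}$.

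At this step the guards' total weight exceeds its legal value by at least $2^{-t}/(2M)$. At no step is it smaller than its legal value. This proves (G2) with $\delta=1/(2M)$.

*Arbitrary sequences.* Lemma 4 proves the claim for walks. Given any sequence, fill in a shortest nonempty walk between each pair of consecutive vertices, beginning at $\omega$, and perform the actions on the way. The distance traveled is unchanged and the extra attempts can only help, so ECR does not increase. Hence the optimum over walks is $\mathrm{ECR}^*$, and an optimal walk can be computed from any optimal sequence. ■

The proof also shows that minimizing the expected time to find a stationary object is undecidable for a searcher who must move along an edge at every step and detects the object with probability $1/2$ per visit. The finite procedure of Ref. 7 concerns a different cost model, in which each look is charged in addition to the travel.

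## 4. DEPENDENT ACTIONS, DEPENDENT FAULTS

Reseating a toner cartridge may cure a bad contact, uneven toner, or a stuck shutter, and it may fail to cure any of them on a given attempt. Overlaps of this size already suffice, even when all actions cost the same and may be performed in any order.

THEOREM 2. *There is a universal structure with a single fault present and unit costs, in which every action addresses at most three faults and repairs each of them with probability $1/2$.*

*Proof.* Fix a connected cubic graph with $L$ edges, numbered $1,\ldots,L$. One exists because $L$ is a multiple of $3$ and $L\ge6$. The guards are:

- a *slot guard* $\sigma_j$ for every $j$;
- a *tag* $T_{j,b}$ for every $j$ and move $b$;
- a *half-edge* $(b,v,j)$ for every move $b$, edge $j$, and endpoint $v$ of $j$.

There are three kinds of action:

- $\mathrm{Slot}(j,b)$ addresses $\sigma_j$ and $T_{j,b}$. If slot $j$ is booked for $b$ and a worker, it also addresses that worker.
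- $\mathrm{Edge}(j,b)$ addresses $T_{j,b}$ and the two half-edges $(b,v,j)$ of edge $j$.
- $\mathrm{Vert}(v,b)$ addresses the three half-edges $(b,v,j)$ at vertex $v$.

Give slot guards *base weight* $2$ and all other guards base weight $1$. Every action addresses guards of total base weight $3$. All guards together have base weight $3\ell$, where $\ell=(3k+2)L/3$.

All sequences are admissible. Call a block *exact* if it addresses every guard exactly once.

*Exact blocks.* Fix $b$. Each half-edge belongs to one Edge action and one Vert action, and an exact block uses exactly one of the two. By connectivity, it uses either all Edge actions of $b$ and no Vert action of $b$, or the reverse. The tags show that it uses $\mathrm{Slot}(j,b)$ exactly when it omits $\mathrm{Edge}(j,b)$. The slot guards then show that the second alternative occurs for exactly one move $a$.

The exact blocks are therefore the orderings, for some $a$, of all actions

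$$
\mathrm{Slot}(j,a),\qquad \mathrm{Vert}(v,a),\qquad \mathrm{Edge}(j,b)\quad(b\ne a).
$$

Call such a block legal if it begins with $\mathrm{Slot}(1,a),\ldots,\mathrm{Slot}(L,a)$ in this order. It carries out move $a$ with $D=1$ and $\tau_j=j$, and (1) holds.

The actual weight of a guard is its base weight, except that $\sigma_j$ receives an *extra weight* $\varepsilon(L+1-j)$, where $\varepsilon=1/(16\ell L^2)$. The guards' cost is linear in the weights, so we treat the two parts separately.

*Base weights.* For every integer $\nu$ we have $2^{-\nu}\ge1-\nu/2$. Equality holds for $\nu\in\{0,1\}$, and the slack is at least $1/4$ for $\nu\ge2$.

Let $\tau=t\ell+r$ with $0\le r\le\ell$, and write $w_g$ for base weights. Since $\sum_gw_g\nu_g(\tau)=3\tau$, every sequence satisfies

$$
\sum_gw_g2^{-\nu_g(\tau)}
\ \ge\ 2^{-t}\sum_gw_g\Bigl(1-\frac{\nu_g(\tau)-t}{2}\Bigr)
=2^{-t}\Bigl(3\ell-\frac{3r}2\Bigr). \tag{2}
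$$

Concatenations of exact blocks attain equality for every $\tau$.

Suppose block $t'+1$ is the first that is not exact. It addresses total base weight $3\ell$, so it addresses some guard at least twice. Then (2), with $t=t'$ and $r=\ell$, has slack at least $2^{-t'}/4$. The base cost exceeds its legal value by at least this amount.

*Extra weights.* Suppose the first $t+1$ blocks are exact, and the last of them addresses $\sigma_j$ at position $m_j$. In that block the extra weights cost

$$
2^{-t}\,\frac\varepsilon2\sum_j(L+1-j)(\ell+m_j).
$$

The $m_j$ are distinct positive integers. The sum is uniquely minimized by $m_j=j$, and otherwise exceeds its minimum by at least $1$. Together with equality in (2), this proves (G1), with a rational $J_0$.

For (G2), let block $t+1$ be the first illegal block and block $t'+1$ the first inexact one, where $t\le t'\le\infty$. In each of the first $t'$ blocks the extra weights cost at least their legal value. If $t<t'$, they exceed it by at least $2^{-t}\varepsilon/2$ in block $t+1$.

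From block $t'+1$ onward, their cost on a legal sequence is at most

$$
2^{-t'}\cdot2\ell\cdot\varepsilon L^2=2^{-t'}/8 .
$$

This bounds what an illegal sequence can save on them there, and it is half the loss on the base weights. The net excess is thus at least $2^{-t}\varepsilon/2$ if $t<t'$, and at least $2^{-t}/8$ if $t=t'$. So (G2) holds with $\delta=\varepsilon/2$, and Lemma 4 completes the proof. ■

The passage from dependent actions to dependent faults follows the reduction in Theorem 3 of Ref. 1.

THEOREM 3. *There is a universal structure with unit costs and dependent faults, in which each action addresses only its own fault, succeeds with probability $1/2$ when that fault is present, and ends the session if it succeeds. The Bayesian network consists of one root with deterministic children, and only the distribution of the root varies.*

*Proof.* Let the root take as its values the faults of Theorem 2. For each action $A$, add a child $X_A$, a new fault that is present exactly when $A$ addresses the value of the root. In the new model, let $A$ address only $X_A$. Every sequence has the same probabilities $S_\tau$ in both models, and hence the same ECR. ■

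Our reductions rely on exact ties. Excluding ties from the input makes the best first action computable, but gives no useful bound on the work required.

THEOREM 4. *For the structure of Theorem 2, an algorithm finds the optimal first action for every rational prior at which that action is unique. No algorithm does so within a computable bound on running time as a function of the input length.*

*Proof.* By Proposition 1, we can approximate the least ECR attainable after each first action. Refine the approximations until one action is strictly better than all others.

For the second claim, take disjoint r.e. sets $R_0,R_1$ that no decidable set separates [12]. From an integer $x$, compute $e$ such that $P_e$ consists of the binary sequences $b$ satisfying

$$
x\in R_0\Rightarrow b_1=0,\qquad x\in R_1\Rightarrow b_1=1 .
$$

This set is nonempty. All complete walks agree up to the check state at which $U$ makes its first choice. Let $a^0,a^1$ be the two moves available there. Compute legal blocks carrying out the common moves, and the rational posterior after all their actions have failed.

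These blocks begin an optimal sequence, so the sequences optimal for the posterior are exactly their optimal continuations. By Lemma 4, if $x\in R_i$, the unique optimal first action for the posterior is $\mathrm{Slot}(1,a^i)$. An algorithm with a computable time bound could be run on this posterior and stopped when the bound expires. Its answer would give a decidable set separating $R_0$ from $R_1$. ■

## 5. CONCLUSIONS

Allowing repetition leaves the basic troubleshooting problem solvable by a greedy rule. Adding dependent costs, dependent actions, or dependent faults makes the exact problem undecidable, without any observations and with all nonzero success probabilities equal to $1/2$. In each case a fixed finite model has optimal sequences but no computable one. Lookahead to any computable depth therefore fails to produce an optimal sequence for that model.

These results concern exact optimality, and the structures are very large. They do not rule out good approximations, which Proposition 1 shows to be computable. We have not settled the case of at most two faults per action, or the case of metric travel costs combined with a positive charge for every attempt and arbitrary rational success probabilities.
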